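\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Wass}{\mathbf{Wass}_1}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\ad}{\operatorname{ad}}

\title{Interior Uncertainty Quantification from a Single Sensor\\ for Semilinear PDEs with Rough or Generic Sources}
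\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-informed Wasserstein GANs (WGAN-PINNs) fit the distribution of a random solution one point at a time. Whether such a loss controls the uncertainty in the interior was left open when the model was introduced. Boundary data alone do not suffice in general. We show that one interior sensor can suffice, and that nonlinearity is the reason. We consider bounded random solutions of parabolic and elliptic reaction--convection--diffusion equations in two to four variables, with constant diffusion, analytic autonomous nonlinearity and a known source. The sensor gives unpaired values at one point during a short time interval (parabolic case) or along a short segment (elliptic case). If the equation is nonlinear, these data determine the law of the whole spatial field at each observed time, or of the whole elliptic solution. This holds for a Baire generic smooth source, and for every smooth source after an arbitrarily small rough signal is added in finitely many explicit modes. If the equation is linear, it holds for no source. In the positive cases, the exact WGAN-PINNs loss with this sensor controls the Wasserstein error of these laws, uniformly over generators with a common bound; we give no rate. For the Navier--Stokes and Euler equations on the two- or three-dimensional torus, with a known rough force on a finite saturating set of modes, even the mean of one velocity component at one point determines the law of a uniformly smooth random solution.
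\end{abstract}

\section{Introduction}

Physics-informed neural networks \cite{raissi} put the residual of a differential equation into the loss of a network. When the boundary or initial data are random, the network receives a latent input and becomes a generative model for the solution. One hopes that the equation then carries the observed uncertainty to the places where nothing was observed. We study when this hope is justified.

\subsection{Uncertainty Quantification from Unpaired Data}

In the models of Yang and Perdikaris \cite{yp} and of Gao and Ng \cite{gn}, a datum is a pair $(\x,u(\x))$, and different data need not come from the same realization of $u$. Gao and Ng bound the exact loss of their WGAN-PINNs. They name the accuracy in the interior as the main open question, and they suggest adding interior samples to the loss.

The difficulty is that such data contain only one-point laws. The law of a random field is equivalent to the collection of all its multi-point laws \cite{flm}. Moreover, the equation for the one-point law involves the two-point law, and so on without end \cite{lundgren}. This is the closure problem. The physics-informed GANs of \cite{yzk} avoid it by reading many sensors in the same realization.

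The closest results that we know are on ensemble observability. Zeng et al.\ \cite{zeng} recover the state distribution of a finite-dimensional linear system from its output distributions, under an algebraic condition. Chen \cite{chen1,chen2} uses Lie brackets to recover ensembles of finite-dimensional control systems from integrated outputs, with the control input free to vary. This continues the theory of Hermann and Krener \cite{hk}. For individual states, Sussmann \cite{sussmann} showed that one generic input can replace all inputs. These results do not cover a PDE observed at a point. That nonlinearity can make an inverse problem solvable is known from the recovery of coefficients \cite{klu}.

\subsection{The Contribution}

We read the closure problem backwards: since the one-point law depends on the higher laws, it carries information about them. Our results concern bounded random solutions of the equation \eqref{pde} below, observed by one interior sensor.

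\begin{enumerate}
\item If the equation is nonlinear and the source contains a rough signal in the polynomial modes of degree at most two, the sensor determines the law of the whole solution (Theorem \ref{thm:rough}). In the parabolic case this means the law of the spatial field at each observed time. No smallness, stability or well-posedness is assumed, and the randomness may be infinite-dimensional.
\item The same conclusion holds for a Baire generic smooth source if and only if the equation is nonlinear. For linear equations it fails for every source, even with sensors at all points (Theorem \ref{thm:dichotomy}).
\item For the sources in the positive cases, a small exact WGAN-PINNs loss forces a small Wasserstein error in the interior, whatever the architecture of the bounded generator (Theorem \ref{thm:loss}). For a Brownian signal, each moment of the derivatives at the sensor is H\"older stable (Theorem \ref{thm:holder}).
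\item For uniformly smooth random solutions of the periodic Navier--Stokes and Euler equations with a rough saturating force, the mean of one velocity component at one point determines the whole law (Theorem \ref{thm:ns}).
\end{enumerate}

Two ideas are borrowed. The first is that a rough signal separates the terms of an identity. It underlies Norris's lemma, in the pathwise form of Hairer and Pillai \cite{hp}, and the observable noises of Kuksin, Nersesyan and Shirikyan \cite{kns}. The second is that a nonlinearity spreads a force from a few modes to all modes \cite{as,hm,shirikyan}. Spreading the force is not enough here, because a deterministic shift reveals nothing about dependence. The new step is to show that the Lie brackets, applied to functions of a single point value, generate enough observables to determine the law (Lemma \ref{lem:generate} and Section \ref{sec:ns}).

Section \ref{sec:model} introduces the model. Section \ref{sec:theory} proves identifiability and convergence. Section \ref{sec:examples} treats particular equations, and Section \ref{sec:conclusion} concludes.

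\subsection{Some Limitations}

The source must be known exactly and must be the same in all realizations. The random solution must be bounded, so Gaussian data have to be truncated. We prove no rate for the whole law, and the H\"older exponents obtained for individual moments are very small. We do not analyze the training algorithm or the approximation error of a particular network class.

\subsection{Notations}

We write $\x=(s,y)\in\R\times\R^n$ with $n\in\{1,2,3\}$. The operators $\nabla$ and $\Delta$ act in $y$. The space of real polynomials in $y$ of degree at most $k$ is $\cP_k$. The Wasserstein-1 distance is $\Wass$, and $\ad X$ is the map $Y\mapsto[X,Y]=XY-YX$. Constants $C$ may change from line to line.

\section{The Generative Model with One Interior Sensor}
\label{sec:model}

\subsection{Equations and Random Solutions}

Let $\Omega\subset\R^{1+n}$ be a bounded connected Lipschitz domain and let $b\in C(\overline\Omega)$. We study
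\begin{equation}\label{pde}
\cL u:=\cT u-\Delta u+\nabla\cdot A(u)+f(u)=b\quad\text{in }\Omega,
\end{equation}
where $A:\R\to\R^n$ and $f:\R\to\R$ are real analytic. In the \emph{elliptic case}, $\cT=-\partial_s^2$. In the \emph{parabolic case}, $\cT=\partial_s$ and $\Omega$ is the product of a time interval and a domain $\Omega_0$. Any positive diffusion constant can be brought to this form by scaling.

Let $\cS_M(b)\subset L^2(\Omega)$ be the set of distributional solutions with $|u|\le M$. A \emph{bounded random solution} is a Borel probability measure $\mu$ on some $\cS_M(b)$. No boundary condition is imposed, so the boundary and initial values may be random with any dependence.

The sensor is $\Sigma=I\times\{0\}\subset\Omega$, where $I$ is a compact interval of positive length. The data have the law $\mu^\Sigma$ of $(\x,u(\x))$, where $u\sim\mu$ and $\x$ is independent and uniform on $\Sigma$. We measure the interior error by
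\[
\cE(\mu,\nu)=
\begin{cases}
\Wass(\mu,\nu)\text{ over }L^2(\Omega), & \text{elliptic case},\\[2pt]
\int_I\Wass(\mu_s,\nu_s)\,ds, & \text{parabolic case},
\end{cases}
\]
where $\mu_s$ is the law of $u(s,\cdot)$ in $L^2(\Omega_0)$. In both cases $\cE$ is a pseudometric, bounded by a multiple of $\Wass$ over $L^2(\Omega)$.

\begin{definition}
The source $b$ is \emph{identifying} if $\mu^\Sigma=\nu^\Sigma$ implies $\cE(\mu,\nu)=0$ for all bounded random solutions $\mu,\nu$.
\end{definition}

\begin{remark}
In a class of parabolic solutions with forward and backward uniqueness, one time slice determines the solution, and $\cE(\mu,\nu)=0$ means $\mu=\nu$. This is the usual situation when the lateral data are prescribed and only the initial value is random \cite{ghidaglia}.
\end{remark}

\subsection{The WGAN-PINNs Model}

A \emph{generator bounded by $M$} is a measurable function $g(\x,\z)$ with values in $[-M,M]$ such that $g(\cdot,\z)\in C^2(\overline\Omega)$. The latent variable $\z$ may have any dimension and law. Let $\nu_g$ be the law of $g(\cdot,\z)$.

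A fraction $\alpha\in(0,1]$ of the data comes from $\Sigma$. The rest comes from $\Gamma=\partial\Omega$ and has a law $p_\Gamma$ on $\Gamma\times[-M,M]$. Put $p_{\rm data}=\alpha\mu^\Sigma+(1-\alpha)p_\Gamma$. Let $p_g$ be the law of $(\x,g(\x,\z))$, where $\x$ is independent of $\z$ and has the same marginal as in $p_{\rm data}$. For $\lambda>0$ the exact loss is
\begin{equation}\label{loss}
\mathrm{Loss}(g)=\Wass(p_g,p_{\rm data})+\lambda\,\mathbb E_{\z}\|\cL g(\cdot,\z)-b\|_{L^2(\Omega)}^2 .
\end{equation}
This is the loss of \cite{gn}, with interior samples taken only on $\Sigma$.

\begin{remark}
One cannot take $\alpha=0$. Consider the elliptic case in a ball with $A=0$, $f(u)=u^3$ and any source. Let $\phi_1,\phi_2\ge0$ be nonzero continuous boundary functions with disjoint supports. The uniform laws on $\{0,\phi_1+\phi_2\}$ and on $\{\phi_1,\phi_2\}$ have the same one-point laws on $\Gamma$. By the strong maximum principle, the corresponding solutions satisfy $u_{0}<u_{\phi_i}<u_{\phi_1+\phi_2}$ in $\Omega$. So their laws differ at every interior point.
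\end{remark}

\section{Identifiability and Convergence}
\label{sec:theory}

We call $W:\R\to\R^m$ \emph{rough} if, for some $k\ge0$, it is $C^k$ and there is a dense set of points of $I$ at which none of the functions $c\cdot W^{(k)}$, $c\ne0$, is differentiable.

\begin{assumption}[Nonlinearity]\label{ass:nonlinear}
The map $(A,f):\R\to\R^{n+1}$ is not affine.
\end{assumption}

\begin{assumption}[Rough source]\label{ass:rough}
The source is
\[
b(s,y)=b_0(s,y)+\sum_{|\gamma|\le2}W_\gamma(s)\,y^\gamma,
\]
where $b_0\in C^\infty(\overline\Omega)$ and $W=(W_\gamma)$ is rough.
\end{assumption}

\begin{remark}
Almost every path of an $m$-dimensional Brownian motion is rough. Indeed, by Blumenthal's zero--one law, at each rational $s$ the vectors $\sqrt j\,(W(s+1/j)-W(s))$ visit every open ball infinitely often. Nonzero multiples and primitives of rough functions are rough. Hence the perturbation can be as small as we like in any $C^k$ norm. The path is drawn once and is then a known deterministic function.
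\end{remark}

\subsection{Analysis of the Moment Hierarchy}

We first recall two standard results.

\begin{prop}[Interior regularity]\label{prop:reg}
Let $\cK^\delta=\{u:|u|\le M,\ \|\cL u-b\|_{L^2(\Omega)}\le\delta\}$. On $\cK^\delta$, the derivatives $\partial_su$, $\nabla u$ and $\nabla^2u$ are bounded in $L^2_{\rm loc}$. Elements of $\cK^0=\cS_M(b)$ are continuous and lie in $W^{2,p}_{\rm loc}$, or in its parabolic analogue, for all $p<\infty$. Under Assumption \ref{ass:rough}, every $\partial_y^\beta u$ is bounded in $C^{1/2}_{\rm loc}$, uniformly on $\cS_M(b)$. In the elliptic case so is every $\partial_y^\beta\partial_su$.
\end{prop}

This follows from the interior $L^p$ estimates for $\cT-\Delta$ \cite{krylov}. Apply them first with the bounded term $A(u)$ in divergence form, then in nondivergence form, and then to the successive $y$-derivatives of the equation. Each $\cK^\delta$ is closed, so by Rellich's theorem and the bound $M$ it is compact in $L^2(\Omega)$.

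\begin{prop}[Strong unique continuation]\label{prop:uc}
Let $w$ lie in $W^{2,2}_{\rm loc}(\Omega)$, or in its parabolic analogue, and let $|(\cT-\Delta)w|\le C(|w|+|\nabla w|)$ on each compact subset of $\Omega$.
\begin{enumerate}
\item[(a)] In the elliptic case, if $w$ vanishes to infinite order at a point, then $w=0$ \cite[Theorem 17.2.6]{hormander}.
\item[(b)] In the parabolic case, if $w(s,\cdot)$ vanishes to infinite order at a point of $\Omega_0$, then $w(s,\cdot)=0$ \cite{av}.
\end{enumerate}
\end{prop}

The first lemma is the only use of roughness in the identifiability proofs.

\begin{lemma}\label{lem:rough}
Let $X_0,\dots,X_m$ be linear operators on a real vector space $\cJ$, and let $W$ be rough. Let $Q\mapsto\Phi_Q$ be a linear map from $\cJ$ to $C^1(I)$ with
\begin{equation}\label{hierarchy}
\Phi_Q'=\Phi_{X_0Q}+\sum_{j=1}^mW_j\,\Phi_{X_jQ}.
\end{equation}
Then $\{Q:\Phi_Q\equiv0\}$ is invariant under $X_0,\dots,X_m$.
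\end{lemma}

\begin{proof}
Repeated use of \eqref{hierarchy} shows that every $\Phi_Q$ is $C^{k+1}$. Suppose $\Phi_Q\equiv0$ and put $a=(\Phi_{X_jQ})_{j=1}^m$. Then $a\cdot W=-\Phi_{X_0Q}$ is $C^{k+1}$, so $a\cdot W^{(k)}$ is $C^1$ by the Leibniz rule. The function $(a-a(s_0))\cdot W^{(k)}$ is differentiable at $s_0$, because $a$ is $C^1$ and $W^{(k)}$ is continuous. Hence $a(s_0)\cdot W^{(k)}$ is differentiable at $s_0$. So $a$ vanishes on a dense set, and therefore everywhere. It follows that $\Phi_{X_0Q}\equiv0$ as well.
\end{proof}

We now derive \eqref{hierarchy} for our equation under Assumption \ref{ass:rough}. Write \eqref{pde} as
\begin{equation}\label{system}
\partial_sU=\Lambda U+\big(b-N(u)\big)\e,\qquad N(u)=\nabla\cdot A(u)+f(u).
\end{equation}
In the parabolic case $U=u$, $\Lambda=\Delta$ and $\e=1$. In the elliptic case $U=(u,v)$ with $v=-\partial_su$, $\Lambda(u,v)=(-v,\Delta u)$ and $\e=(0,1)$. We use \eqref{system} only as an identity, so it does not matter that it is ill-posed as an evolution in the elliptic case.

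The \emph{jet variables} are $u_\beta=\partial_y^\beta u|_{y=0}$, of weight $|\beta|$, and in the elliptic case also $v_\beta=\partial_y^\beta v|_{y=0}$, of weight $|\beta|+1$. Let $\cJ$ be the algebra of polynomials in the jet variables of positive weight, with coefficients $\varphi(s,u_0)\in C^\infty(I\times[-M,M])$. It is graded by weight. Let $\cJ_K$ be the part of weight at most $K$. Thus $\cJ_0$ consists of the observables seen by the sensor. A derivation has \emph{degree $w$} if it raises the weight by exactly $w$.

Let $H(s,y,U)$ be a differential expression in $y$ with as many components as $U$. We take it smooth in $(s,y,u)$ and polynomial in its other arguments. It defines a derivation of $\cJ$ by
\[
X_HQ=\frac{d}{d\epsilon}Q(s,U+\epsilon H)\Big|_{\epsilon=0},\qquad\text{and}\qquad [X_G,X_H]=X_{H'[G]-G'[H]},
\]
where a prime denotes linearization in $U$. Put
\[
X_0=\partial_s+X_{\Lambda U+(b_0-N(u))\e},\qquad F_p=X_{p\e}\quad(p\text{ a polynomial in }y).
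\]
For probability measures $\mu,\nu$ on $\cS_M(b)$, define
\begin{equation}\label{Phi}
\Phi_Q(s)=\int Q\big(s,U(s,\cdot)\big)\,d(\mu-\nu).
\end{equation}
By Proposition \ref{prop:reg} and \eqref{system}, each jet variable is bounded in $C^1(I)$, uniformly on $\cS_M(b)$. The chain rule gives \eqref{hierarchy}, where $X_1,\dots,X_m$ are the $F_{y^\gamma}$ with $|\gamma|\le2$.

Call a linear subspace $\cO\subset\cJ$ \emph{invariant} if it is preserved by $X_0$ and by all $F_p$, $p\in\cP_2$. Given such a space, let $\fg$ be the set of derivations $X_H$ that preserve it. This is a Lie algebra, and it is stable under $\ad X_0$. The next lemma extracts useful elements of $\fg$ from the nonlinearity.

\begin{lemma}\label{lem:seeds}
Let Assumption \ref{ass:nonlinear} hold, and let $c\in[-M,M]$ and $k\ge0$. There are smooth functions $G:\R\to\R^n$ and $G_0:\R\to\R$ such that
\[
Y_p:=X_{(\nabla\cdot(pG(u))+pG_0(u))\e}\in\fg\qquad\text{for all }p\in\cP_k,
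\]
and either \emph{(i)} $G'(c)\ne0$, or \emph{(ii)} $G\equiv0$ and $G_0'(c)\ne0$.
\end{lemma}

\begin{proof}
Let $Y^j_p$ denote $Y_p$ with $(G,G_0)=(A^{(j)},f^{(j)})$. Let $T_p$ be the derivation that shifts $u$ by $p$. Thus $T_p=F_p$ in the parabolic case, and $T_p=X_{(p,0)}=-[F_p,X_0]$ in the elliptic case. In both cases $F_p\in\fg$ implies $T_p\in\fg$, and
\begin{equation}\label{brackets}
[T_p,X_0]=F_{\Delta p}-Y^1_p,\qquad [T_q,Y^j_p]=Y^{j+1}_{pq},\qquad [T_q,F_p]=0 .
\end{equation}
A monomial of degree at most $jl$ is a product of $j$ monomials of degree at most $l$. Therefore
\begin{equation}\label{products}
F_p\in\fg\ \text{ for all }p\in\cP_l\quad\Longrightarrow\quad Y_p^j\in\fg\ \text{ for all }j\ge2,\ p\in\cP_{jl}.
\end{equation}
The hypothesis holds for $l=2$.

If $A$ is not a polynomial, analyticity gives arbitrarily large $j$ with $A^{(j+1)}(c)\ne0$, and $Y_p^j$ satisfies (i). If $A$ is a polynomial and $f$ is not, we obtain (ii) in the same way.

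Suppose finally that $(A,f)$ is a polynomial of degree $J\ge2$. Then $Y^J_p=F_{\theta\cdot\nabla p+\theta_0p}$ with constants $(\theta,\theta_0)=(A^{(J)},f^{(J)})\ne0$. The image of $\cP_{2l}$ under $\theta\cdot\nabla+\theta_0$ contains $\cP_{2l-1}$, and $2l-1>l$ for $l\ge2$. By \eqref{products} and induction, $\fg$ contains every $F_p$. By \eqref{brackets} it contains every $Y^j_p$ with $j\ge1$. If $\theta\ne0$, then $Y_p^{J-1}$ satisfies (i). If $\theta=0$, then $A^{(J-1)}$ is constant, and $Y^{J-1}_p-F_{A^{(J-1)}\cdot\nabla p}$ satisfies (ii).
\end{proof}

The linearization of these derivations leads to the following statement. For $w\ge1$, let $\mathcal H_w$ be the space of states $U(y)$ in which $u$ is a homogeneous polynomial of degree $w$ and, in the elliptic case, $v$ is one of degree $w-1$. The jet variables of weight $w$ form a basis of the dual space $\mathcal H_w^*$. Let $D$ be either multiplication by a nonzero constant, or $\theta\cdot\nabla$ with $\theta\ne0$. On polynomial states define
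\[
\pi U=u(0),\qquad B_{p,0}U=D(pu)\,\e,\qquad B_{p,l+1}=B_{p,l}\Lambda-\Lambda B_{p,l}.
\]

\begin{lemma}\label{lem:span}
For each $w\ge1$ there is $k(w)$, independent of $D$, such that the forms $\pi B_{p,l}$ with $p\in\cP_{k(w)}$ and $l\ge0$ span $\mathcal H_w^*$.
\end{lemma}

The proof is in Appendix \ref{app:span}. We can now prove the main algebraic fact. The space $\cO$ in it is not assumed to be closed under products, since expectations of factors do not determine the expectation of their product.

\begin{lemma}\label{lem:generate}
Under Assumption \ref{ass:nonlinear}, the only invariant subspace $\cO$ containing $\cJ_0$ is $\cJ$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\xi$ be a jet variable of weight $w\ge1$, and let $c\in[-M,M]$. We construct $Z\in\fg$ which is the sum of a derivation $Z^\circ$ of degree $w$ and of terms of lower degree. The derivation $Z^\circ$ will not depend on $s$ and will satisfy
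\begin{equation}\label{leading}
Z^\circ u_0\big|_{u_0=c}=\xi+(\text{monomials with at least two factors}).
\end{equation}

Take $Y_p$ from Lemma \ref{lem:seeds} with $k=k(w)$. For a monomial $p$, the $G$-part and the $G_0$-part of $Y_p$ are homogeneous, and the degree of the first exceeds that of the second by one. Let $Y_p^\circ$ be the $G$-part in case (i) and the $G_0$-part in case (ii). The derivation $X_{\Lambda U}$ has degree $2$ in the parabolic case and $1$ in the elliptic case, and all other terms of $X_0$ have lower degree. Hence $(\ad X_0)^lY_p\in\fg$ is the sum of the homogeneous derivation
\[
Z^\circ_{p,l}=(\ad X_{\Lambda U})^l\,Y^\circ_p
\]
and of terms of lower degree.

Linearize at the constant state $u=c$ (with $v=0$ in the elliptic case), which $\Lambda$ annihilates. The expression defining $Y_p^\circ$ has linearization $B_{p,0}$, with $D=G'(c)\cdot\nabla$ in case (i) and $D=G_0'(c)$ in case (ii). If $H$ has linearization $B$, then $H'[\Lambda U]-\Lambda H$ has linearization $B\Lambda-\Lambda B$. So the part of $Z^\circ_{p,l}u_0|_{u_0=c}$ that is linear in the variables of positive weight is given by $\pi B_{p,l}$. This form vanishes on $\mathcal H_w$ unless $Z^\circ_{p,l}$ has degree $w$. By Lemma \ref{lem:span}, a linear combination of the $Z^\circ_{p,l}$ of degree $w$ satisfies \eqref{leading}. The same combination of the $(\ad X_0)^lY_p$ is $Z$.

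\emph{Step 2.} Suppose $\cJ_{K-1}\subset\cO$ for some $K\ge1$. Let $\mathcal M$ be the finite-dimensional real span of the monomials of weight $K$. Write such a monomial as $\xi Q$, with $\xi$ a jet variable. Fix $c$, and take $Z$ from Step 1. For $\varphi\in\cJ_0$ we have $\varphi Q\in\cO$, and so $Z(\varphi Q)\in\cO$. Removing the terms in $\cJ_{K-1}$ gives
\begin{equation}\label{relation}
(\partial_{u_0}\varphi)\;Q\,Z^\circ u_0+\varphi\;Z^\circ Q\in\cO .
\end{equation}
Both $QZ^\circ u_0$ and $Z^\circ Q$ are smooth $\mathcal M$-valued functions of $u_0$. By \eqref{leading}, the value of the first at $c$ is $\xi Q$ plus monomials with more factors. As $\xi Q$ runs through the monomials of weight $K$, these values therefore span $\mathcal M$. They still do so near $c$.

By compactness, finitely many of the relations \eqref{relation} have leading coefficients that span $\mathcal M$ at every point of $[-M,M]$. Add them, with a separate function $\varphi$ for each. We obtain smooth matrices $\mathbf P(u_0)$ and $\mathbf R(u_0)$, with $\mathbf P$ surjective everywhere, such that
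\[
\mathbf P\,\partial_{u_0}\boldsymbol\varphi+\mathbf R\,\boldsymbol\varphi\in\cO
\]
for every smooth vector function $\boldsymbol\varphi(s,u_0)$. Let $\psi(s,u_0)$ be any smooth $\mathcal M$-valued function. Since $\mathbf P\mathbf P^T$ is invertible, the linear differential equation
\[
\mathbf P\mathbf P^T\partial_{u_0}\eta+\big(\mathbf P\,\partial_{u_0}\mathbf P^T+\mathbf R\mathbf P^T\big)\eta=\psi,\qquad \eta(s,-M)=0,
\]
has a smooth solution on $I\times[-M,M]$. The choice $\boldsymbol\varphi=\mathbf P^T\eta$ shows that $\psi\in\cO$. Thus $\cJ_K\subset\cO$, and the lemma follows by induction.
\end{proof}

\subsection{Interior Error}

\begin{theorem}[One sensor determines the law]\label{thm:rough}
Under Assumptions \ref{ass:nonlinear} and \ref{ass:rough}, the source $b$ is identifying.
\end{theorem}

\begin{proof}
Let $\mu,\nu$ be probability measures on $\cS_M(b)$ with $\mu^\Sigma=\nu^\Sigma$, and put $\cO=\{Q:\Phi_Q\equiv0\}$. Then $\cJ_0\subset\cO$, so $\cO=\cJ$ by Lemmas \ref{lem:rough} and \ref{lem:generate}.

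Fix $s_0\in I$, and let $j(u)\in\R^{\mathbb N}$ be the sequence of all jet variables at $s_0$. By Proposition \ref{prop:reg}, $j$ is continuous on the compact set $\cS_M(b)$. The images of $\mu$ and $\nu$ under $j$ have the same polynomial moments. By the Stone--Weierstrass theorem they are equal.

Suppose $j(u)=j(\tilde u)$. The difference $w=u-\tilde u$ satisfies the inequality of Proposition \ref{prop:uc}. In the parabolic case we conclude that $w(s_0,\cdot)=0$.

In the elliptic case, let $d_\beta(s)=\partial_y^\beta(U-\tilde U)(s,0)$. Near $s_0$, equation \eqref{system} gives
\[
|d_\beta'|\le C_\beta\sum_{|\gamma|\le|\beta|+2}|d_\gamma|,\qquad d_\beta(s_0)=0 .
\]
By induction on $K$, we get $d_\beta(s)=O(|s-s_0|^K)$ for all $\beta$ and $K$. Taylor's formula in $y$ shows that $w$ vanishes to infinite order at $(s_0,0)$. Hence $w=0$.

So $u(s_0,\cdot)$ in the parabolic case, and $u$ itself in the elliptic case, is a function of $j(u)$. This function is continuous, because a continuous surjection between compact metric spaces is a quotient map. Its laws under $\mu$ and $\nu$ therefore agree.
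\end{proof}

To pass to smooth sources and to generators, we use compactness. This is the only step in this section that needs $n\le3$.

\begin{lemma}\label{lem:compact}
Let $b\in C(\overline\Omega)$ and $\delta_k\to0$. Let $\mu_k,\nu_k$ be probability measures on $\cK^{\delta_k}$ with $\Wass(\mu_k^\Sigma,\nu_k^\Sigma)\to0$ and $\cE(\mu_k,\nu_k)\ge\varepsilon$. Then there are probability measures $\mu,\nu$ on $\cS_M(b)$ with $\mu^\Sigma=\nu^\Sigma$ and $\cE(\mu,\nu)\ge\varepsilon$.
\end{lemma}

\begin{proof}
Since $\cK^1$ is compact, a subsequence converges in $\Wass$ over $L^2(\Omega)$. The limits $\mu,\nu$ are supported on $\bigcap_{\delta>0}\cK^\delta=\cS_M(b)$, and $\cE(\mu,\nu)\ge\varepsilon$. Let $B$ be a ball centered at $0$ with $I\times\overline B\subset\Omega$. As $n\le3$, the embedding $H^2(B)\subset C(\overline B)$ is compact. So for every $\eta>0$,
\[
\|w(\cdot,0)\|_{L^2(I)}\le\eta\|\nabla^2w\|_{L^2(I\times B)}+C_\eta\|w\|_{L^2(I\times B)}.
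\]
With Proposition \ref{prop:reg}, this shows that $u\mapsto u(\cdot,0)\in L^2(I)$ is continuous on $\cK^1$. The sensor laws therefore converge, and $\mu^\Sigma=\nu^\Sigma$.
\end{proof}

For the converse we need a classical obstruction from tomography; compare \cite{bmr,zeng}.

\begin{lemma}\label{lem:ghost}
Let $P\ne0$ be a real homogeneous polynomial of positive degree on $\R^K$, and let $B\subset\R^K$ be a ball. There are two different probability densities on $B$ whose Fourier transforms agree on $\{P=0\}$.
\end{lemma}

\begin{proof}
Take $|B|^{-1}\mathbf 1_B\pm\epsilon P(\partial)\chi$, with $0\ne\chi\in C_c^\infty(B)$ and $\epsilon$ small.
\end{proof}

\begin{theorem}[Identifiability is equivalent to nonlinearity]\label{thm:dichotomy}
If $(A,f)$ is not affine, the smooth identifying sources form a dense $G_\delta$ subset of $C^\infty(\overline\Omega)$. If $(A,f)$ is affine, then for every $b\in C(\overline\Omega)$ there are bounded random solutions $\mu,\nu$ with $\cE(\mu,\nu)>0$ whose one-point laws agree at every point of $\Omega$.
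\end{theorem}

\begin{proof}
\emph{Nonlinear case.} For $M\in\mathbb N$, let $\mathcal U_M$ be the set of $b\in C(\overline\Omega)$ such that $\mu^\Sigma=\nu^\Sigma$ implies $\cE(\mu,\nu)<1/M$ for all laws on $\cS_M(b)$. The identifying sources are exactly $\bigcap_M\mathcal U_M$.

If $b_k\to b$ uniformly, then $\cS_M(b_k)$ lies in the set $\cK^{\delta_k}$ defined by $b$, with $\delta_k\to0$. By Lemma \ref{lem:compact}, the complement of $\mathcal U_M$ is closed. So $\mathcal U_M$ is open in the \emph{uniform} norm.

Given $b_0\in C^\infty(\overline\Omega)$ and $k$, choose a rough $W$ that is small in $C^k$ on a neighborhood of the range of $s$. The source of Assumption \ref{ass:rough} lies in $\mathcal U_M$ by Theorem \ref{thm:rough}. Mollifying $W$ at a small enough scale keeps the source in $\mathcal U_M$ and keeps it $C^k$-close to $b_0$. Thus $\mathcal U_M\cap C^\infty(\overline\Omega)$ is open and dense in $C^\infty(\overline\Omega)$, and Baire's theorem applies.

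\emph{Affine case.} Let $A'=a$ and $f'=c$. Convolution with a fundamental solution gives a bounded solution $u_*$. We find solutions $h_j$ of the homogeneous equation that satisfy a homogeneous polynomial relation $P(h(\x))=0$.

In the parabolic case take
\[
h_j=\exp\big(jy_1+(j^2-a_1j-c)s\big),\qquad j\in\{0,1,2,4,5,6\}.
\]
They satisfy $h_0h_4h_5=h_1h_2h_6$.

In the elliptic case take $h=e^{a\cdot y/2}w$, where $(\partial_s^2+\Delta)w=c'w$ and $c'=c+|a|^2/4$. Put $\kappa=\sqrt{|c'|}$ and use the following four functions $w$:
\[
\begin{array}{lll}
c'>0: & e^{\kappa s},\ e^{-\kappa s},\ e^{\kappa y_1},\ e^{-\kappa y_1}, & h_1h_2=h_3h_4;\\
c'=0: & 1,\ sy_1,\ s,\ y_1, & h_1h_2=h_3h_4;\\
c'<0: & \cos\kappa s,\ \sin\kappa s,\ \cos\kappa y_1,\ \sin\kappa y_1,\quad & h_1^2+h_2^2=h_3^2+h_4^2.
\end{array}
\]

Let $u=u_*+\sum_j\xi_jh_j$, where $\xi$ has one of the two densities of Lemma \ref{lem:ghost}. The characteristic functions of $u(\x)$ agree, since $P(\tau h(\x))=0$ for all real $\tau$. The $h_j$ are linearly independent, and in the parabolic case they are so on each time slice. Hence $\cE(\mu,\nu)>0$.
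\end{proof}

\begin{theorem}[Interior convergence of WGAN-PINNs]\label{thm:loss}
Let $b$ be identifying, and fix $M$, $\lambda>0$ and $\alpha\in(0,1]$. For every $\varepsilon>0$ there is $\delta>0$ such that
\[
\mathrm{Loss}(g)\le\delta\quad\Longrightarrow\quad\cE(\nu_g,\mu)\le\varepsilon
\]
for every law $\mu$ on $\cS_M(b)$, every $p_\Gamma$ and every generator $g$ bounded by $M$.
\end{theorem}

\begin{proof}
Otherwise there are $\mu_k$ and $g_k$ with loss at most $1/k$ and $\cE(\nu_{g_k},\mu_k)>\varepsilon$. Multiplying test functions by a Lipschitz cutoff that equals $1$ on $\Sigma$ and $0$ on $\Gamma$, we get $\Wass(\nu_{g_k}^\Sigma,\mu_k^\Sigma)\le C/k$.

Put $\delta_k=k^{-1/4}$. Markov's inequality gives $\nu_{g_k}(\cK^{\delta_k})\ge1-\lambda^{-1}k^{-1/2}$. Let $\nu_k$ be $\nu_{g_k}$ conditioned on this set. All functions are bounded by $M$, so conditioning changes both distances by $o(1)$. Lemma \ref{lem:compact}, applied with $\varepsilon/2$, contradicts the assumption that $b$ is identifying.
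\end{proof}

\begin{remark}
The number $\delta$ does not depend on the width, depth or latent dimension of the generator. Any argument that drives the exact loss to zero under a common bound $M$ therefore gives convergence of the interior law, including spatial dependence and multimodality. This holds for every fixed $\lambda>0$.
\end{remark}

\subsection{Discussion}

Theorem \ref{thm:loss} gives no rate. For each fixed local statistic, however, the same algebra gives a power law. Examples are $\mathbb E|\nabla u(s,0)|^2$ and the mixed moments of $u$ and its derivatives, none of which the sensor measures.

\begin{theorem}[H\"older stability of local moments]\label{thm:holder}
Let Assumptions \ref{ass:nonlinear} and \ref{ass:rough} hold, with $W$ a nonzero multiple of a Brownian path. For almost every path, every $M$ and every $Q\in\cJ$, there are $C,\vartheta>0$ such that
\[
\sup_{s\in I}\Big|\int Q\big(s,U(s,\cdot)\big)\,d(\mu-\nu)\Big|\le C\,\Wass(\mu^\Sigma,\nu^\Sigma)^{\vartheta}
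\]
for all laws $\mu,\nu$ on $\cS_M(b)$.
\end{theorem}

\begin{proof}
Let $\cO$ be the set of $Q$ for which such a bound holds. It is a linear space, since $\varepsilon=\Wass(\mu^\Sigma,\nu^\Sigma)$ is bounded. Each $\Phi_Q$ is bounded in $C^1(I)$, uniformly in $\mu,\nu$. For $\varphi\in\cJ_0$, the Lipschitz test function $\Phi_\varphi(s)\varphi(s,u_0)$ gives $\int_I\Phi_\varphi^2\le C\varepsilon$. So $\|\Phi_\varphi\|_\infty\le C\varepsilon^{1/3}$, and $\cJ_0\subset\cO$.

Almost surely $W$ is $1/3$-H\"older and $2/3$-H\"older rough \cite[Theorem 1.1 and Definition 3]{hp}. The latter means that there is $c_0>0$ with the following property. For all $s\in I$, $0<h\le|I|/2$ and $a\in\R^m$, some $s'\in I$ with $|s'-s|\le h$ satisfies
\[
|a\cdot(W(s')-W(s))|\ge c_0|a|h^{2/3}.
\]

Let $Q\in\cO$ and $\eta=\|\Phi_Q\|_\infty$. By \eqref{hierarchy}, $\Phi_Q'$ is bounded in $C^{1/3}$, so interpolation gives $\|\Phi_Q'\|_\infty\le C\eta^{1/4}$. With $a=(\Phi_{X_jQ})_{j=1}^m$, the same equation gives
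\[
\Phi_Q'(s')-\Phi_Q'(s)=a(s)\cdot(W(s')-W(s))+O(|s'-s|).
\]
Hence $|a(s)|\le C(\eta^{1/4}h^{-2/3}+h^{1/3})$. Optimizing over $h$ yields $\|a\|_\infty\le C\eta^{1/12}$, and then \eqref{hierarchy} gives the same bound for $\Phi_{X_0Q}$. So $\cO$ is invariant, and Lemma \ref{lem:generate} shows that $\cO=\cJ$.
\end{proof}

\section{Examples}
\label{sec:examples}

The heat equation falls under the negative part of Theorem \ref{thm:dichotomy}. We now look at three nonlinear equations.

\subsection{Burgers Equation}

Consider
\[
u_s+uu_y-u_{yy}=b_0+W_0(s)+W_1(s)\,y+W_2(s)\,y^2
\]
with $W$ rough. By Theorem \ref{thm:rough}, the histograms of $u(s,0)$ for $s\in I$ determine the law of a bounded random profile $u(s,\cdot)$ at each of these times.

Some condition on the source is necessary, because $b=0$ is not identifying. To see this, take the Cole--Hopf solutions
\[
u=-2\phi_y/\phi,\qquad \phi=1+\sum_{j=1}^5\xi_je^{jy+j^2s},
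\]
with $\xi$ in a ball inside the positive orthant. The law of $(\phi,\phi_y)$ at a point depends only on the Fourier transform of the law of $\xi$ at the vectors $\big((\tau_0+\tau_1j)e^{jy+j^2s}\big)_{j=1}^5$. The five coordinates are polynomials in the four quantities $\tau_0,\tau_1,e^y,e^s$, so they satisfy a polynomial relation. They are linear in $\tau$, so the relation can be taken homogeneous. Since $u(s,\cdot)$ determines $\xi$, Lemma \ref{lem:ghost} gives two random solutions with $\cE>0$ and the same one-point laws everywhere.

\subsection{Nonlinear Allen--Cahn Equation}

Let $A=0$ and $f(u)=c(u^3-u)$ with $c\ne0$, in either the parabolic or the elliptic case. Under Assumption \ref{ass:rough}, it is enough to know the \emph{mean} of $u$ on $\Sigma$.

Indeed, if two bounded random solutions have the same mean on $\Sigma$, the invariant space $\cO=\{Q:\Phi_Q\equiv0\}$ contains $1$ and $u_0$. Put $Z=Y_1^1$ in the parabolic case and $Z=[X_0,Y^1_1]$ in the elliptic case. Then $Z\in\fg$ by \eqref{brackets}, and $Zu_0=f'(u_0)$. Therefore
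\[
Zu_0^k=ck\,(3u_0^{k+1}-u_0^{k-1}),\qquad k\ge1 .
\]
All powers of $u_0$ lie in $\cO$, so $\mu^\Sigma=\nu^\Sigma$. Theorem \ref{thm:rough} gives $\cE(\mu,\nu)=0$.

\subsection{Navier--Stokes and Euler Equations}
\label{sec:ns}

Let $n\in\{2,3\}$. Let $\cV$ be the Fr\'echet space of smooth, divergence-free, mean-zero vector fields on $\mathbb T^n=\R^n/2\pi\mathbb Z^n$. With $\Pi$ the Leray projection, put
\[
L_vz=\Pi(v\cdot\nabla z+z\cdot\nabla v)=L_zv .
\]
For a viscosity $\kappa\ge0$ and fields $b_0,b_1,\dots,b_m\in\cV$, consider
\begin{equation}\label{ns}
\partial_su=\kappa\Delta u-\tfrac12L_uu+b_0+\sum_{j=1}^mW_j(s)\,b_j,\qquad s\in I.
\end{equation}

The family $b_1,\dots,b_m$ is \emph{saturating} if $\cV$ is the only closed subspace that contains it and is stable under $(v,z)\mapsto L_vz$. For $n=2$, the four fields with stream functions $\cos y_1$, $\sin y_1$, $\cos(y_1+y_2)$ and $\sin(y_1+y_2)$ are saturating \cite{hm}. Finite saturating families of Fourier modes also exist for $n=3$ \cite{shirikyan}.

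A random solution with paths in $C^1(I;\cV)$ is \emph{uniformly smooth} if $\sup_{s\in I}\|u(s)\|_{C^k}\le M_k$ almost surely for all $k$, with deterministic constants $M_k$. It then takes values in a compact convex set $\cK\subset\cV$. Random initial data in a bounded subset of $\cV$ give such a solution on a short interval, and on every bounded interval if $n=2$.

Let $\ell(u)$ be the first component of $u$ at $y=0$. In place of unique continuation we use the following consequence of the nonlocality of the pressure. It is proved in Appendix \ref{app:ns}.

\begin{lemma}\label{lem:ns}
\emph{(a)} Every continuous linear functional on $\cV$ is a uniform limit on $\cK$ of linear combinations of the functionals $\ell\circ[L_v,L_{v'}]$, with $v,v'\in\cV$.

\emph{(b)} There are $v_\epsilon\in\cV$ such that $\ell(L_{v_\epsilon}u)\to0$ and $\ell(L_uL_{v_\epsilon}u)\to\ell(u)^2$ as $\epsilon\to0$, uniformly for $u\in\cK$.
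\end{lemma}

\begin{theorem}[The mean at one point determines the flow]\label{thm:ns}
Let $W$ be rough and let $b_1,\dots,b_m$ be saturating. Let $u$ and $\tilde u$ be uniformly smooth random solutions of \eqref{ns}. If
\[
\mathbb E\,\ell(u(s))=\mathbb E\,\ell(\tilde u(s))\qquad\text{for all }s\in I,
\]
then $u$ and $\tilde u$ have the same law.
\end{theorem}

\begin{proof}
Choose one set $\cK$ for both solutions. Let $\cJ$ now be the space of continuous polynomials on $\cV$, that is, finite sums of continuous multilinear forms restricted to the diagonal. Put
\[
\Phi_Q(s)=\mathbb EQ(u(s))-\mathbb EQ(\tilde u(s)),\qquad \cO=\{Q:\Phi_Q\equiv0\}.
\]
The space $\cO$ contains $1$ and $\ell$, and it is closed in $\cJ$ under uniform convergence on $\cK$. Let $X_H$ be differentiation along the vector field $H$, let $T_v$ be differentiation along the constant field $v$, and let $X_0=X_{\kappa\Delta u-L_uu/2+b_0}$. By Lemma \ref{lem:rough}, $X_0$ and $T_{b_1},\dots,T_{b_m}$ preserve $\cO$.

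\emph{Step 1.} We have
\[
[T_v,X_0]=T_{\kappa\Delta v}-X_{L_v},\qquad [T_z,[T_v,X_0]]=-T_{L_vz}.
\]
The fields $v$ for which $T_v$ preserves $\cO$ form a closed subspace of $\cV$. By the second identity and saturation, it is all of $\cV$. By the first identity, every $X_{L_v}$ preserves $\cO$. Hence so does $X_L$ for every commutator $L=[L_v,L_{v'}]$.

\emph{Step 2.} Suppose $\ell^k\in\cO$. We show by induction on $j\le k$ that $\ell^{k-j}\ell_1\cdots\ell_j\in\cO$ for all continuous linear functionals $\ell_1,\dots,\ell_j$. Let $j<k$, and apply $X_L$ to such a product, with $L$ a commutator as above. The terms in which $X_L$ acts on some $\ell_i$ lie in $\cO$ by the induction hypothesis. So the remaining term
\[
(k-j)\,\ell^{k-j-1}\,(\ell\circ L)\,\ell_1\cdots\ell_j
\]
lies in $\cO$. By Lemma \ref{lem:ns}(a), we may replace $\ell\circ L$ by any continuous linear functional. Thus $\cO$ contains all products of $k$ continuous linear functionals.

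\emph{Step 3.} Suppose $\ell^{k-1},\ell^k\in\cO$ with $k\ge1$. We have
\[
X_0\ell^k=k\,\ell^{k-1}\,\ell(\kappa\Delta u+b_0)-\tfrac k2\,\ell^{k-1}\,\ell(L_uu)\in\cO .
\]
The first term lies in $\cO$ by Step 2 and because $\ell^{k-1}\in\cO$. So $Q=\ell^{k-1}\ell(L_uu)\in\cO$, and therefore
\[
X_{L_v}Q=(k-1)\,\ell^{k-2}\,\ell(L_vu)\,\ell(L_uu)+2\,\ell^{k-1}\,\ell(L_uL_vu)\in\cO,
\]
where the first term is absent if $k=1$. Take $v=v_\epsilon$ from Lemma \ref{lem:ns}(b). In the limit we obtain $\ell^{k+1}\in\cO$.

By induction, $\cO$ contains all products of continuous linear functionals. The Stone--Weierstrass theorem on $\cK$ shows that $u(s)$ and $\tilde u(s)$ have the same law for every $s\in I$. A smooth solution is determined by its value at the left endpoint of $I$, so the two processes have the same law.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For the equations \eqref{pde} with a generic smooth source, unpaired data from one interior sensor determine the interior uncertainty of a bounded random solution exactly when the equation is nonlinear. A small rough signal in finitely many modes makes the condition on the source explicit, and the WGAN-PINNs loss then controls the interior error. For uniformly smooth periodic flows under a rough saturating force, a single mean velocity already determines all the statistics. It remains open to find the optimal rate for the whole law, to treat unbounded laws, and to quantify the effect of errors in the source.

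\appendix

\section{Proof of Lemma \ref{lem:span}}
\label{app:span}

It suffices to prove that, for each $D$, the forms $\pi B_{p,l}$ with no restriction on $p$ span $\mathcal H_w^*$. Indeed, finitely many of them then span, and this property is open in $\theta$. After normalizing $D$, compactness of the unit sphere gives a uniform $k(w)$.

Let $U\in\mathcal H_w$ satisfy $\pi B_{p,l}U=0$ for all $p$ and $l$. We must show that $U=0$. On polynomial states,
\[
\sum_l\frac{\tau^l}{l!}B_{p,l}=e^{-\tau\Lambda}B_{p,0}\,e^{\tau\Lambda},
\]
and all series terminate. Let $h(\tau,y)$ be the $u$-component of $e^{\tau\Lambda}U$. Then
\begin{equation}\label{born}
\pi e^{-\tau\Lambda}\big[D\big(p\,h(\tau,\cdot)\big)\e\big]=0\qquad\text{for all }\tau\in\mathbb C\text{ and all }p .
\end{equation}

\emph{Parabolic case.} Take $\tau=-1$ and $q=h(-1,\cdot)$. Then \eqref{born} says that $\int D(pq)\,e^{-|y|^2/4}dy=0$. If $D$ is a constant, take $p=q$. If $D=\theta\cdot\nabla$, integrate by parts and take $p=(\theta\cdot y)q$. In both cases $q=0$, so $U=e^{\Delta}q=0$.

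\emph{Elliptic case.} Here $h$ is a real harmonic polynomial in $(\tau,y)$, homogeneous of degree $w$. Since $\Lambda^2=-\Delta$, every polynomial $r$ satisfies
\[
\pi e^{-i\Lambda}(0,r)=i\sum_{j\ge0}\frac{\Delta^jr(0)}{(2j+1)!}.
\]
Let $D(\zeta)$ be the symbol defined by $De^{\zeta\cdot y}=D(\zeta)e^{\zeta\cdot y}$. Put
\[
\Psi(\zeta)=D(\zeta)\,\frac{\sinh|\zeta|}{|\zeta|},\qquad q=h(i,\cdot).
\]
The function $\Psi$ is real analytic on $\R^n$. For $\tau=i$, equation \eqref{born} reads $[\Psi(\partial)(pq)](0)=0$. Equivalently, $[p(\partial)q(\partial)\Psi](0)=0$ for all $p$. Hence $q(\partial)\Psi\equiv0$.

Let $\omega$ be a unit vector with $D(\omega)\ne0$. Along $\zeta=\rho\omega$ with $\rho\to\infty$, we have $\partial^\beta\Psi/\Psi\to\omega^\beta$ for every $\beta$. So $q(\omega)=0$. Such $\omega$ are dense in the unit sphere, and homogeneity gives $h(i|y|,y)=0$ for all real $y$.

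Divide in $\tau$ to write
\[
h=(\tau^2+|y|^2)h_1+\tau a_1(y)+a_0(y)
\]
with real polynomials. Then $i|y|a_1+a_0=0$, so $a_0=a_1=0$. On the unit sphere of $\R^{1+n}$, $h$ thus coincides with the polynomial $h_1$ of lower degree. A homogeneous harmonic polynomial is orthogonal on the sphere to all polynomials of lower degree. Hence $h=0$, and $U=(h,-\partial_\tau h)|_{\tau=0}=0$. \qed

\section{Proof of Lemma \ref{lem:ns}}
\label{app:ns}

Let $E$ be a smooth, compactly supported, divergence-free field on $\R^n$. For $q\in\{1,2\}$ and small $\epsilon$, regard $E^{q,\epsilon}=\epsilon^qE(\cdot/\epsilon)$ as an element of $\cV$. Near $0$, the field $E$ can be any divergence-free polynomial field, as one sees by cutting off a stream function or a vector potential. Uniformly for $z$ in bounded subsets of $\cV$,
\begin{equation}\label{zoom}
L_{E^{q,\epsilon}}z=z(0)\cdot\nabla E^{q,\epsilon}+O(\epsilon^{1/2})\qquad\text{in }C^{q-1/2}.
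\end{equation}
Indeed, $\Pi$ fixes the first term on the right. The rest of the expression is $\Pi$ applied to $(z-z(0))\cdot\nabla E^{q,\epsilon}+E^{q,\epsilon}\cdot\nabla z$. This field is $O(\epsilon)$ in $C^{q-1}$ and $O(1)$ in $C^q$, and $\Pi$ is bounded on the H\"older space $C^{q-1/2}$. In particular,
\begin{equation}\label{zoom1}
(L_{E^{1,\epsilon}}z)(0)\to\big(z(0)\cdot\nabla E\big)(0).
\end{equation}

\emph{Proof of (b).} Choose $E=(y_1^2/2,-y_1y_2)$ near $0$, with third component zero if $n=3$. Put $v_\epsilon=E^{2,\epsilon}$. By \eqref{zoom},
\[
L_{v_\epsilon}u=\sum_ju_j(0)\,(\partial_jE)^{1,\epsilon}+O(\epsilon^{1/2})\qquad\text{in }C^{3/2},
\]
where $u_j$ now denotes a component of $u$. The value at $0$ tends to zero. The operator $L_u$ is bounded from $C^{3/2}$ to $C^{1/2}$, uniformly on $\cK$. So \eqref{zoom1} gives
\[
(L_uL_{v_\epsilon}u)(0)\to\sum_{j,k}u_j(0)\,u_k(0)\,\partial_j\partial_kE(0).
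\]
The first component of the limit is $\ell(u)^2$.

\emph{Proof of (a).} Suppose (a) fails. By the Hahn--Banach theorem, some signed measure on $\cK$ annihilates all $\ell\circ[L_v,L_{v'}]$ but not all continuous linear functionals. Its barycenter is a nonzero $w\in\cV$ with
\begin{equation}\label{commute}
\ell(L_{v'}L_vw)=\ell(L_vL_{v'}w)\qquad\text{for all }v,v'\in\cV .
\end{equation}
We show that \eqref{commute} forces $w=0$.

Let $G$ be the Green function of the torus, with $\Delta G=\delta_0-(2\pi)^{-n}$, and let $H_i=\nabla^2\partial_iG$. Away from $0$, the matrices $H_i$ are analytic, symmetric and trace-free. If $v$ vanishes near $0$, the formula $\Pi=\mathrm{Id}-\nabla\Delta^{-1}\nabla\cdot$ gives
\begin{equation}\label{pressure}
(L_vz)_i(0)=2\int v\cdot H_iz\,dy .
\end{equation}
This is continuous in $z$ for the $L^2$ norm.

Take such a $v$, and take $v'=E^{1,\epsilon}$ in \eqref{commute}. The right side tends to $0$, because $L_{v'}w\to0$ in $L^2$. By \eqref{zoom1}, the left side tends to $(L_vw)(0)\cdot\nabla E_1(0)$. Since $\nabla E_1(0)$ can be any vector, $(L_vw)(0)=0$.

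By \eqref{pressure}, each field $H_iw$ is orthogonal to all divergence-free fields supported in small balls away from $0$. So it is curl-free away from $0$. The fourth derivatives of $G$ cancel in the curl. With $\mathbf M_{jk}=\partial_jw_k$, we are left with
\begin{equation}\label{matrix}
\operatorname{tr}\mathbf M=0,\qquad \mathbf MH_i\ \text{ is symmetric for }i=1,\dots,n .
\end{equation}

We solve this linear system. Let $\iota_1,\dots,\iota_n$ be the standard basis. Near $0$, the function $G$ differs from the Newtonian potential by a smooth function. So as $\rho\downarrow0$, the matrices $\rho^{n+1}H_i(\rho\iota_n)$ converge to nonzero multiples of
\[
\iota_i\iota_n^T+\iota_n\iota_i^T\quad(i<n),\qquad\qquad \mathrm{Id}-n\,\iota_n\iota_n^T\quad(i=n).
\]
For these limits, the conditions with $i<n$ give $\mathbf M_{ii}=\mathbf M_{nn}$, and $\mathbf M_{ji}=\mathbf M_{jn}=0$ for $j\notin\{i,n\}$. The condition with $i=n$ gives $\mathbf M_{nj}=(1-n)\mathbf M_{jn}$ for $j<n$. With the trace condition, the solutions are the antisymmetric matrices if $n=2$, and only $0$ if $n=3$.

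These matrices solve \eqref{matrix} at every $y\ne0$. So the system has its maximal possible rank at $\rho\iota_n$ for small $\rho$. Its coefficients are analytic on the connected set $\mathbb T^n\setminus\{0\}$, so it has this rank on a dense set. Thus $\nabla w$ is antisymmetric on a dense set, and hence everywhere. Then $\Delta w=-\nabla(\nabla\cdot w)=0$. Since $w$ has mean zero, $w=0$. \qed

\end{document}
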